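# Fault Diagnosis of Discrete-Event Systems under Bounded Observation Loss: A Sharp Threshold for Output Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-fair diagnosability (OF-diagnosability), introduced by Dong, Gao, Yin and Li, assumes that a sensor cannot withhold a fair output forever. We determine how far this assumption can be strengthened before the verdict changes. Suppose that no transition withholds any one of its fair outputs more than $K$ times in a row. Let $n$ be the number of states of the plant augmented with a fault label, and let each transition have at most $d$ fair outputs. We prove that diagnosability under this assumption coincides with OF-diagnosability whenever $K\ge d(n^2/4+100n^{5/3})$. We also construct systems for which the two differ for every $K<d\lfloor (n-2)^2/4\rfloor-1$. The worst-case threshold is therefore $(1/4+o(1))dn^2$. For $d=1$, the complexity of verification changes at the same scale. It is polynomial above our bound, and PSPACE-complete on instances with $K\ge n^2/4-n^{1+\eta}$, for every fixed $\eta>0$. Finally, we consider intermittent losses when the diagnoser may also use $K$ to rule out normal behaviors. In the worst case, the verdict then stabilizes at $(1/4+o(1))n^2$ if each lossy transition has its own channel, and at $\Theta(n^2)$ if channels may be shared.

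## I. Introduction

A fault in an automated plant usually has to be inferred from the sensor readings that follow it. These readings may be lost or corrupted. Any guarantee of detection therefore rests on an assumption about the sensors, and one would like to know how much the guarantee depends on that assumption.

For discrete-event systems (DES), the guarantee is called *diagnosability* [1]. With reliable sensors, it can be verified in polynomial time by running two copies of the plant side by side [2], [3]. Carvalho et al. extended the theory to intermittent loss of observations [4], and Takai and Ushio to state-dependent non-deterministic outputs [5]. Both models allow a sensor to withhold an output forever.

Two ways of excluding this behavior have been proposed. Oliveira et al. bound the number of consecutive losses by a known integer $K$ [6], [7]. Dong, Gao, Yin and Li point out that such a bound is seldom available. They assume only *output fairness*: a transition that fires infinitely often produces each of its fair outputs infinitely often [8]. The resulting property is *OF-diagnosability*. Both assumptions were later expressed in a temporal-logic framework, with a test that is polynomial in the plant and exponential in the formula [9].

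Our question is how much is given up by using fairness instead of a bound. Suppose that a system is not OF-diagnosable. Can better sensors, with at most $K$ consecutive losses, make it diagnosable, and how small must $K$ be? To our knowledge, this threshold has not been determined. The direct argument takes a fair counterexample and produces the withheld outputs one after another. For $n$ states and $d$ fair outputs per transition, it gives $O(dn^3)$, which turns out to be too large by a factor of order $n$.

Related questions have been studied in other settings. L. Dong and Z. Li compute the rate and burst parameters for which modes can be distinguished under erasures [10]. Bounded forms of fairness appear in program verification [11] and in games with costs [12]. For two-player parity games with costs, Weinert and Zimmermann show that meeting a prescribed bound is PSPACE-complete [13]. Our upper bounds are scheduling results, related to pinwheel scheduling [14] and bamboo trimming [15]. We borrow from that area the rounding of frequencies to powers of two, and the fact that a schedule without slack is periodic. The additional difficulty here is that serving one sensor takes a walk in a graph, and the losses imposed on the other sensors depend on that walk.

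In this paper, we locate the threshold up to lower-order terms. Let $n$ be the number of states of the plant augmented with a fault label, and put
$$\theta(n)=n^2/4+100\,n^{5/3}.$$
Except in the last item below, misses are counted separately for each transition and fair output, and false alarms are forbidden on all normal strings, as in [8].

- There are systems that are not OF-diagnosable, yet are diagnosable for every $K<d\lfloor(n-2)^2/4\rfloor-1$ (Theorem 1).
- For $K\ge d\theta(n)$, the bound $K$ and output fairness give the same verdict for every system. This verdict can be computed in polynomial time (Theorem 2).
- For every fixed $\eta>0$, verification is PSPACE-complete even when $d=1$ and $K\ge n^2/4-n^{1+\eta}$ (Theorem 3). So the constant $1/4$ cannot be lowered for polynomial-time verification either, unless $\mathrm P=\mathrm{PSPACE}$.
- Suppose that outputs can only be lost, and that a common bound $K$ applies to each channel in both normal and faulty strings. Then the verdict is independent of $K$ for $K\ge 7n^2$, and for $K\ge\theta(n)$ if each channel is a single transition. Both lower bounds carry over (Theorem 4).

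## II. Preliminary

### A. System Model

The plant is a deterministic finite automaton $G=(Q,\Sigma,f,q_0)$ with partial transition function $f$. A *transition* is a pair $(q,\sigma)$ at which $f$ is defined. Every state has an outgoing transition.

Graphs are finite and directed, and may have loops and parallel edges. A *walk* may repeat vertices, whereas a *path* may not.

### B. Non-Deterministic Observations

Let $\Delta$ be an output alphabet and $\Delta_\varepsilon=\Delta\cup\{\varepsilon\}$. Following [5], [8], each transition has a nonempty set $\mathcal O(q,\sigma)\subseteq\Delta_\varepsilon$ of possible outputs. An *extended event* is a triple $(q,\sigma,\delta)$ with $\delta\in\mathcal O(q,\sigma)$. An *extended string* is a finite or infinite sequence of extended events that follows the transitions of $G$ from $q_0$. Its *output* is the concatenation of the third components. Below, "string" always means extended string.

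A transition is *reliable* if it has one possible output. It is *lossy* if its output set is $\{\delta,\varepsilon\}$ for some $\delta\in\Delta$. A *loss system* is one in which every transition is reliable or lossy.

Fix a set $\Delta'\subseteq\Delta_\varepsilon$ of *fair outputs*. A *demand* is an extended event $(q,\sigma,\delta)$ with $\delta\in\Delta'$. An occurrence of $(q,\sigma,\delta')$ *serves* this demand if $\delta'=\delta$, and *misses* it otherwise. Throughout, $d\ge1$ is an integer bound on the number of demands of any one transition. For a loss system with $\Delta'=\Delta$, we take $d=1$.

An infinite string is *fair* if every demand that it misses infinitely often is also served infinitely often. This is equivalent to the $\Delta'$-fairness of [8].

### C. Fault Diagnosis

Let $\Sigma_F\subseteq\Sigma$ be the set of fault events. A string is *faulty* if it contains a fault event, and *normal* otherwise.

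The *augmented system* $\tilde G$ of [8] reads extended events and records whether a fault has occurred. Its set of reachable states is $\tilde Q\subseteq Q\times\{N,F\}$, and it splits into normal states $\tilde Q_N$ and faulty states $\tilde Q_F$. We write
$$n=|\tilde Q|\le2|Q|.$$
If every state is reachable, and none is reached by both a normal and a faulty string, then $n=|Q|$.

An infinite faulty string is *hidden* if each of its finite prefixes has the same output as some finite normal string. A diagnoser that never raises a false alarm cannot detect the fault along such a string.

**Definition 1** ([8]). $G$ is *OF-diagnosable* if it has no fair hidden string.

## III. Diagnosability with Bounded-Fairness Assumption

### A. Motivating Example

**Example 1.** For positive integers $p,g,d$, the system $G_{p,g,d}$ has states $r_0,\dots,r_g$ and $u_0,\dots,u_p$. Its initial state is $r_0$. The normal part is
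$$r_0\xrightarrow{a}r_1\xrightarrow{a}\cdots\xrightarrow{a}r_g,\qquad r_g\xrightarrow{c_i}r_0\quad(1\le i\le p).$$
A fault transition with output $\varepsilon$ leads from $r_0$ to the cycle
$$u_0\xrightarrow{a}u_1\xrightarrow{c_1}u_2\xrightarrow{c_2}\cdots u_p\xrightarrow{c_p}u_0.$$
Event $a$ always outputs $a$. Event $c_i$ has output set $\{\varepsilon,c_i^1,\dots,c_i^d\}$, and $\Delta'=\Delta$. Here $n=p+g+2$.

Call one traversal of the faulty cycle a *round*, and call a symbol $c_i^j$ a *report*. In a normal output, a report can only come immediately after an $a$ whose index is a multiple of $g$. At the moment of the fault, the number of $a$'s already produced is a multiple of $g$. Hence an infinite faulty string is hidden exactly when reports occur only in rounds $g,2g,3g,\dots$, with at most one in each.

The faulty cycle can make its $dp$ different reports in turn, so the system is not OF-diagnosable. However, each report then has to wait $dpg$ rounds. Sensors that are forced to report more often reveal the fault.

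### B. $K$-Fairness Assumption

Attach a counter, initially zero, to each demand. A miss increments the counter and a service resets it to zero.

**Definition 2.** Let $K\ge0$ be an integer. A string is *$K$-fair* if no counter ever exceeds $K$ along it.

Every infinite $K$-fair string is fair. For a loss system with $\Delta'=\Delta$, the condition says that no transition loses its output more than $K$ times in a row.

### C. $K$-OF-Diagnosability

**Definition 3.** $G$ is *$K$-OF-diagnosable* if it has no $K$-fair hidden string. The *critical bound* $\kappa(G)$ is the least $K$ for which $G$ is not $K$-OF-diagnosable, or $\infty$ if there is none.

Thus $G$ is $K$-OF-diagnosable exactly when $K<\kappa(G)$. An OF-diagnosable system has $\kappa(G)=\infty$. We ask how large $\kappa(G)$ can be for other systems.

**Theorem 1.** *For all $n\ge4$ and $d\ge1$, there is a system with $n$ augmented states and at most $d$ fair outputs per transition that is not OF-diagnosable and satisfies*
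$$\kappa(G)=d\left\lfloor (n-2)^2/4\right\rfloor-1 .$$
*For $d=1$, it is a loss system with state-independent outputs.*

*Proof.* Consider a $K$-fair hidden string of $G_{p,g,d}$. Each of the $dp$ reports must occur within the first $K+1$ rounds after the fault. These rounds contain at most $\lfloor(K+1)/g\rfloor$ reports, so $K\ge dpg-1$.

Conversely, let the fault occur at once, and make the $dp$ reports cyclically in rounds $g,2g,\dots$. This string is hidden and $(dpg-1)$-fair. Hence $\kappa(G_{p,g,d})=dpg-1$. Now take $p=\lfloor(n-2)/2\rfloor$ and $g=\lceil(n-2)/2\rceil$. ∎

## IV. Verification of $K$-OF-Diagnosability

We first express hidden strings as walks in a graph with counters. We then show how to keep all counters small at once, which gives an upper bound matching Theorem 1. Lastly, we prove hardness just below that bound.

### A. Verification Structure

We use the twin construction of [2], [3]. The graph $T$ has vertex set $\tilde Q\times\tilde Q_N$ and initial vertex $((q_0,N),(q_0,N))$. Its edges are of three kinds:

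- the left component executes an extended event with output $\varepsilon$;
- the right component executes a non-fault extended event with output $\varepsilon$;
- both components execute extended events with the same output in $\Delta$, the right one not being a fault.

The *left label* of an edge is the extended event executed on the left, or is empty if there is none. An edge increments and resets the demand counters as its left label does.

The next two lemmas are standard. The first is a compactness argument, as in [9]. The second is the emptiness test for strong fairness [16], which [8] applies to an exponentially large structure.

**Lemma 1.** *An infinite faulty string is hidden if and only if it is the left label of an infinite walk from the initial vertex of $T$.*

*Proof.* Given such a walk, its right component supplies a normal string with the same output as each prefix.

Conversely, let $s$ be hidden. Let $s_i$ be its prefix of length $i$, and let $x_i$ be the state of $\tilde G$ after $s_i$. Let $Y_i$ be the set of $y$ such that a walk with left label $s_i$ leads from the initial vertex to $(x_i,y)$. Interleaving $s_i$ with a normal string of equal output shows that $Y_i\neq\emptyset$.

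For each $y'\in Y_{i+1}$, there is a $y\in Y_i$ and a walk from $(x_i,y)$ to $(x_{i+1},y')$ whose left label is the $(i+1)$-th event of $s$. The sets $Y_i$ are finite, so König's lemma gives the required infinite walk. ∎

A *core* is a reachable, strongly connected subgraph $H$ of $T$ such that:

1. all its vertices lie in $\tilde Q_F\times\tilde Q_N$;
2. some edge of $H$ has a nonempty left label;
3. every counter incremented by an edge of $H$ is reset by an edge of $H$.

A core has at most $|\tilde Q_F||\tilde Q_N|\le n^2/4$ vertices.

**Lemma 2.** *$G$ is not OF-diagnosable if and only if $T$ has a core. The existence of a core is decidable in polynomial time.*

*Proof.* For a fair hidden string, take the walk from Lemma 1. The edges that it uses infinitely often form a core. Conversely, reach a core and repeat a closed walk through all its edges. The left label is fair and hidden.

To find a core, start from the reachable part of $\tilde Q_F\times\tilde Q_N$. Repeatedly delete the edges between strongly connected components, and each edge that increments a counter not reset in its own component. No edge of a core is ever deleted. When the process stops, every component containing an edge with a nonempty left label is a core. ∎

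### B. Scheduling the Resets

In this subsection, $H$ is any strongly connected graph with $N$ vertices and $k\ge1$ counters. Each edge increments at most $d$ counters by one, and resets some set of other counters. Every counter is reset by at least one edge.

A *$K$-tour* is a closed walk that resets every counter and whose infinite repetition, started with all counters at zero, keeps all counters at most $K$. To show that a closed walk is a $K$-tour, it suffices to bound by $K$ the increments between cyclically consecutive resets of each counter.

Resetting the counters one after another gives a tour whose bound grows with $k$. Our first scheduling lemma removes this dependence. It uses the Beck–Fiala theorem [17]: *if finitely many real vectors each have $\ell_1$-norm at most $D$, then some signed sum of them has $\ell_\infty$-norm at most $2D$.*

**Lemma 3.** *$H$ has a $24dN$-tour.*

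*Proof.* Fix a vertex $h$. For each counter $i$, choose a closed walk $C_i$ at $h$ consisting of a path, an edge that resets $i$, and a path back. Let $A_{ij}$ be the number of increments of counter $j$ on $C_i$. Each row of $A$ has sum at most $D=2dN$.

The row vector $\alpha=\mathbf 1\sum_{t\ge0}(A/2D)^t$ is well defined and satisfies $\alpha=\mathbf 1+\alpha A/2D$. Hence $\alpha_j\ge1$ and $\alpha A\le2D\alpha$. Let $M_j$ be the power of two in $[\alpha_j,2\alpha_j)$. Then
$$\sum_iM_iA_{ij}\le4DM_j\quad\text{for all }j.\tag{1}$$

The *load* on $j$ of a multiset of walks is the total number of increments of $j$ on them. Start with the multiset containing $M_i$ copies of each $C_i$. Split it recursively into two parts, down to depth $\log_2\max_iM_i$. At each split, walks of even multiplicity are divided equally. Walks of multiplicity one are divided according to the Beck–Fiala signs for their rows of $A$. All nonzero multiplicities remain powers of two, so these are the only cases.

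The load of a part on any counter is at most half the load of its parent, plus $D$. At depth $\ell$, it is therefore at most $2^{-\ell}$ times the total load, plus $2D$. At depth $\log_2M_j$, every part contains exactly one copy of $C_j$, and by (1) its load on $j$ is at most $6D$.

Concatenate the walks, taking the leaves of the recursion from left to right. The increments between consecutive resets of $j$ lie in two cyclically consecutive parts of depth $\log_2M_j$. There are at most $12D=24dN$ of them. ∎

In a core, a given transition can fire at only a small share of the vertices. The next lemma uses this fact to replace the factor $24$ by $1+o(1)$.

**Lemma 4.** *Let $n$ be a positive integer with $N\le n^2/4$ and $k\le dn^2$. Suppose that, for each counter, the edges incrementing it have at most $n$ distinct tails. Then $H$ has a $d(n^2/4+96n^{5/3})$-tour.*

*Proof.* Put $\nu=n^{5/3}$. If $n\le4096$, then $24dN\le6dn^2\le96d\nu$, and Lemma 3 applies. Assume from now on that $n>4096$, so that $\nu\le n^2/16$. Note that a walk leaving each vertex at most once increments each counter at most $n$ times.

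*Step 1: Short return walks.* Choose a spanning tree directed toward a root. Among the residue classes of depth modulo $\lceil\nu\rceil$, one contains at most $N/\nu$ vertices. Call these vertices and the root *hubs*. There are at most $1+n^{1/3}/4\le n^{1/3}$ hubs. From any vertex, the tree leads to a hub in at most $\nu$ steps.

For each counter $i$, choose an edge $e_i$ that resets it. Let $h_i$ be the first hub on the tree path from the head of $e_i$. Let $C_i$ consist of a path from $h_i$ to the tail of $e_i$, the edge $e_i$, and the tree path to $h_i$. This closed walk has length at most $N+\nu$. The number $A_{ij}$ of increments of $j$ on $C_i$ satisfies
$$A_{ij}\le2n,\qquad\sum_jA_{ij}\le D:=d(n^2/4+\nu).\tag{2}$$

Let $W$ be a closed walk through all hubs, made of at most $n^{1/3}$ paths. The number $w_j$ of increments of $j$ on $W$ satisfies
$$w_j\le n^{4/3},\qquad\sum_jw_j\le dn^{7/3}/4.\tag{3}$$

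For a set $S$ of counters, the *sweep* for $S$ is obtained from $W$ by inserting each $C_i$, $i\in S$, once at a visit to $h_i$. It resets every counter in $S$, and it increments $j$ exactly $w_j+\sum_{i\in S}A_{ij}$ times. All sweeps start and end at the same vertex.

*Step 2: Frequencies.* Put $\Lambda=D+d\nu$. By (2), the row vector
$$\alpha=\Lambda^{-1}(\mathbf 1+w)\sum_{t\ge0}(A/\Lambda)^t$$
is well defined and positive. It satisfies
$$\Lambda\alpha_j=1+w_j+\sum_i\alpha_iA_{ij}.\tag{4}$$
Summing (4) over $j$ and using (2) and (3) gives
$$d\nu\sum_j\alpha_j\le dn^2+dn^{7/3}/4,$$
so $\sum_j\alpha_j\le n^{2/3}$. Substituting this into (4) gives
$$\Lambda\alpha_j\le1+n^{4/3}+2\nu\le3\nu.$$
In particular, $\alpha_j\le12\nu/n^2<1$.

Let $P=2nk$ and $\beta_j=\lceil P\alpha_j\rceil/P\in(0,1]$. Define $\lambda_j=w_j+\sum_i\beta_iA_{ij}$. The rounding adds at most $2nk/P=1$ to this sum, so (4) gives $\lambda_j\le\Lambda\alpha_j$. Therefore
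$$\lambda_j\le\Lambda\beta_j,\qquad\lambda_j\le3\nu.\tag{5}$$

*Step 3: Phases.* Choose $\phi_1,\dots,\phi_k$ independently and uniformly in $[0,1)$. For each integer $t$, let sweep $t$ be the sweep for
$$S_t=\{i:\lfloor(t+1)\beta_i+\phi_i\rfloor>\lfloor t\beta_i+\phi_i\rfloor\}.$$
This sequence has period $P$. In any $L$ consecutive sweeps, $i$ is selected $\lfloor L\beta_i\rfloor$ or $\lfloor L\beta_i\rfloor+1$ times, and the expected number is $L\beta_i$.

Counter $j$ is thus selected in any $\lceil1/\beta_j\rceil$ consecutive sweeps. The increments between consecutive resets of $j$ lie within $L_j=\lceil1/\beta_j\rceil+1$ consecutive sweeps.

Let $X_{j,t}$ be the number of increments of $j$ in sweeps $t,\dots,t+L_j-1$. By (5),
$$\mathbb E X_{j,t}=L_j\lambda_j\le\Lambda+6\nu\le d(n^2/4+8\nu)\le\tfrac34dn^2.$$
Moreover, $X_{j,t}$ is a nonnegative constant plus $\sum_iA_{ij}Z_i$, where the $Z_i$ are independent $\{0,1\}$-valued variables. By (2), its variance is at most $2n\,\mathbb E X_{j,t}\le\frac32dn^3$.

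Bernstein's inequality [18] states that a sum of independent variables, each within $M$ of its mean and with total variance at most $V$, exceeds its mean by more than $z$ with probability at most $\exp(-z^2/(2V+2Mz/3))$. Take $M=2n$, $V=\frac32dn^3$ and $z=4d\nu$. Then $2V+2Mz/3\le4dn^3$, so
$$\Pr\left[X_{j,t}>d(n^2/4+12\nu)\right]\le e^{-4dn^{1/3}}.$$

By periodicity, only $kP\le2d^2n^5$ pairs $(j,t)$ need to be considered. For $n^{1/3}\ge16$ and $d\ge1$, we have $2d^2n^5e^{-4dn^{1/3}}<1$. Some choice of phases therefore avoids all these events. For that choice, sweeps $0,\dots,P-1$ form a $d(n^2/4+12\nu)$-tour. ∎

### C. Checking $K$-OF-Diagnosability

We can now prove the main result.

**Theorem 2.** *Let $G$ have $n$ augmented states and at most $d$ fair outputs per transition. If $G$ is not OF-diagnosable, then $\kappa(G)\le d\theta(n)$. Consequently, for $K\ge d\theta(n)$, $K$-OF-diagnosability is equivalent to OF-diagnosability and is decidable in polynomial time.*

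*Proof.* By Lemma 2, there is a core $H$, with $N\le n^2/4$ vertices. We first reduce the number of counters.

Choose an incoming and an outgoing spanning tree at one vertex of $H$, and an edge $e^*$ with a nonempty left label. These are at most $2N-1$ edges. Let $\mathcal T$ be the set of plant transitions that occur in their left labels. Let $H'$ consist of the edges of $H$ whose left label is empty or uses a transition in $\mathcal T$. Then $H'$ is strongly connected.

Only counters of demands on $\mathcal T$ are affected in $H'$, and we retain only these. Each of them is reset in $H'$. Indeed, its transition occurs in $H$, so the demand is served or missed there. If it is missed, condition 3 in the definition of a core shows that it is also served. The serving edge belongs to $H'$.

Add an auxiliary counter that is reset by $e^*$ and never incremented. There are now at most $d(2N-1)+1\le dn^2$ counters. Each edge increments at most $d$ of them. The counter of a demand $(q,\sigma,\delta)$ is incremented only on edges leaving $\{(q,F)\}\times\tilde Q_N$, a set of at most $n$ vertices. Lemma 4 gives a $d(n^2/4+96n^{5/3})$-tour, and this tour contains $e^*$.

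Follow a path from the initial vertex of $T$ to the start of the tour, and then repeat the tour forever. The path visits at most $2n$ vertices with any given plant state on the left. It therefore adds at most $2n$ to each counter, and all counters stay at most $d\theta(n)$. The left label is infinite and faulty, and it is hidden by Lemma 1. Hence $\kappa(G)\le d\theta(n)$.

An OF-diagnosable system is $K$-OF-diagnosable for every $K$. This gives the equivalence, and Lemma 2 gives the algorithm. ∎

**Remark 1.** By Theorems 1 and 2, the largest finite critical bound for given $n$ and $d$ is
$$d\left(n^2/4+O(n^{5/3})\right),$$
with an absolute implied constant. The upper bound does not depend on the alphabets or on the number of unreliable transitions. For small $n$, using Lemma 3 in the proof gives the better bound $6dn^2+2n$.

### D. Hardness below the Threshold

Just below the threshold, the counters can be made to store a computation. We reduce from the following problem.

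A *layered graph* of length $m$ over an alphabet $\Gamma$ has layers $V_0,\dots,V_m$. Layer $V_0$ is a single source and $V_m$ is a single sink. Each edge goes from one layer to the next and has a label in $\Gamma\times\Gamma$. For $z,z'\in\Gamma^m$, write $z\,R\,z'$ if some source-to-sink path has labels $(z_1,z'_1),\dots,(z_m,z'_m)$.

**Lemma 5.** *Given a layered graph with $R\ne\emptyset$, deciding whether there is an infinite chain $z^1\,R\,z^2\,R\cdots$ is PSPACE-hard.*

*Proof.* Take a deterministic polynomial-space machine that always halts, and an input with initial configuration $C_0$. Regard each halting configuration as its own successor. Choose a polynomially bounded $\ell\ge1$ such that the computation takes fewer than $2^\ell$ steps.

A word consists of a configuration $C$ and an $\ell$-bit number $t$. If $t<2^\ell-1$, relate $(C,t)$ to $(C',t+1)$, where $C'$ is the successor of $C$. If $t=2^\ell-1$ and $C$ is accepting, relate $(C,t)$ to $(C_0,0)$. No other words are related.

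An infinite chain must pass through $(C_0,0)$ and then follow the computation. So one exists exactly when the machine accepts. Each symbol of $C'$ depends on three adjacent symbols of $C$, and incrementing $t$ needs only a carry bit. A layered graph of polynomial size can therefore guess the case and check it from left to right. ∎

**Theorem 3.** *Deciding $K$-OF-diagnosability, with $K$ given in binary, is in PSPACE. For every fixed $\eta>0$, it is PSPACE-hard even for loss systems with $\Delta'=\Delta$ and*
$$K\ge n^2/4-n^{1+\eta}.$$

*Proof.* A vertex of $T$, together with counter values at most $K$, can be stored in polynomial space. By Lemma 1, non-diagnosability means that this extended graph has a reachable cycle with faulty left component and nonempty left label. Such a cycle can be guessed step by step, so the problem is in PSPACE.

For hardness, take a layered graph as in Lemma 5, and delete everything that is not on a source-to-sink path. Let $p\ge3m$ be an integer to be chosen below, and put
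$$K=p(p+1)+3m-2.$$
Every transition of our plant has its own event, so the plant is deterministic. The initial state has two transitions with output $\varepsilon$. One is normal and leads to a state $r_0$. The other is the fault and leads to a state $u$.

*The faulty part.* There is a chain of $p$ *pacing* transitions, each with output set $\{c,\varepsilon\}$. It continues with a chain of $m|\Gamma|$ *memory* transitions that ends at $u$. There is one memory transition for each pair $(i,\gamma)$, with output set $\{[i,\gamma],\varepsilon\}$. They are ordered first by $i$ and then by a fixed order on $\Gamma$.

From $u$, a reliable transition with output $a$ leads to the start of the pacing chain. Another, with output $b$, leads to the start of the memory chain. A *long round* starts with $a$ and fires all pacing and memory transitions. A *short round* starts with $b$ and fires only the memory transitions.

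*The normal part.* Let $E_i$ be the word listing all symbols $[i,\gamma]$ in order. Let $E_i^{\gamma'}$ be this word with $[i,\gamma']$ omitted. Define the *block*
$$B_i(\gamma,\gamma')=b\,[i,\gamma]\;\;b\,E_i\;\;b\,E_i^{\gamma'},$$
and the set of words
$$U=\{B_1(z_1,z_1')\cdots B_m(z_m,z_m'):z\,R\,z'\}.$$
We say that the word belonging to $(z,z')$ *reads* $z$ and *writes* $z'$.

All normal transitions are reliable. A chain $r_0,\dots,r_p$ outputs $a^p$. From $r_p$, one transition returns to $r_0$ with output $c$. We also attach the layered graph, with source $r_p$ and sink $r_0$. An edge into layer $i$ with label $(\gamma,\gamma')$ is replaced by a path that outputs $B_i(\gamma,\gamma')$.

Every infinite faulty string has an infinite output. It is hidden exactly when that output belongs to $(a^p(\{c\}\cup U))^\omega$. A hidden string therefore divides into *slots*, each beginning with $p$ long rounds:

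- In a *pacing slot*, exactly one pacing transition reports, in the last long round. All other lossy outputs are lost.
- In an *update slot*, all lossy outputs in the long rounds are lost. Then $3m$ short rounds produce a word of $U$.

*The memory counters.* Suppose that an update writes $z'$, and the next update comes $p+1$ slots later. After block $i$ of the first update, the counter of $(i,z_i')$ is $1$, and the other counters with index $i$ are $0$. Before block $i$ of the next update, they are incremented in $p(p+1)$ long rounds and $3(m-1)$ short rounds. At that moment,
$$\text{counter}(i,\gamma)=\begin{cases}K&\text{if }\gamma=z_i',\\K-1&\text{otherwise.}\end{cases}\tag{6}$$

*From a chain to a hidden string.* Suppose $z^1\,R\,z^2\,R\cdots$. For $t=1,2,\dots$, use $p$ pacing slots that serve the pacing transitions in a fixed order. Follow them with an update that reads $z^t$ and writes $z^{t+1}$.

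The pacing counters never exceed $p(p+1)-1$. By (6), in each update after the first, the memory counter that stands at $K$ is reset in the first round of its block. The other counters of that block reach $K$ and are reset in its second round. In the first update, the counters of a block are at most $K-1$ when the block begins. Hence the string is $K$-fair and hidden.

*From a hidden string to a chain.* Take a $K$-fair hidden string. Its slots are of $p+1$ kinds: updates, and one kind for each pacing transition.

Suppose that some kind is absent from $p+1$ consecutive slots. Consider the counter of the corresponding pacing transition, or any memory counter if the absent kind is the update. This counter is incremented, without a reset, in all long rounds of those slots and in the first $p-1$ rounds of the next slot. It reaches $p(p+1)+p-1>K$, a contradiction.

So any $p+1$ consecutive slots contain each kind exactly once. The sequence of kinds has period $p+1$, and consecutive updates are exactly $p+1$ slots apart. If an update writes $z'$, then by (6) the next update must report $[i,z_i']$ in the first round of block $i$. That round contains only one report. Hence each update reads the word written by the preceding one, and we obtain an infinite chain.

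*The size.* The plant has $n=2p+s$ augmented states, where $s$ is independent of $p$ and polynomial in the size of the layered graph. Choose $p=\max\{3m,s^{\lceil1/\eta\rceil}\}$. The reduction is polynomial and $s\le n^\eta$. Finally,
$$K\ge p^2=(n-s)^2/4\ge n^2/4-n^{1+\eta}.$$
The plant is $K$-OF-diagnosable exactly when no infinite chain exists, and PSPACE is closed under complement. ∎

## V. Extension to $K$-Loss Diagnosability

So far, the bound has constrained only the faulty string. A diagnoser that knows $K$ can also discard normal explanations that need too many losses. Moreover, several transitions may report through one channel. We treat both features using a version of the model of [6], [7] with a common bound for all channels.

Let $G$ be a loss system whose lossy transitions are partitioned into *channels*. Each channel has a counter. It is incremented when a transition of the channel outputs $\varepsilon$, and reset when such a transition outputs a symbol. A string is *$K$-bounded* if no channel counter exceeds $K$.

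**Definition 4.** $G$ is *$K$-loss diagnosable* if every infinite $K$-bounded faulty string has a finite prefix whose output is not the output of any finite $K$-bounded normal string.

**Example 2.** Let the normal behavior be the cycle $(ab)^\omega$, with $a$ reliable and $b$ lossy. Let a silent fault at the initial state lead to a self-loop on $a$. With $\Delta'=\Delta$, this system is not OF-diagnosable, because a normal string can lose every $b$. It is nevertheless $K$-loss diagnosable for every $K$, since no $K$-bounded normal string outputs $K+2$ consecutive $a$'s.

Thus, for large $K$, $K$-loss diagnosability need not agree with OF-diagnosability. It still stabilizes at the same scale.

**Theorem 4.** *Let $G$ be a loss system with $n$ augmented states. Suppose that $K\ge7n^2$, or that every channel is a single transition and $K\ge\theta(n)$. Then $G$ is $K$-loss diagnosable if and only if it is $K'$-loss diagnosable for every $K'$, and this is decidable in polynomial time.*

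*With single-transition channels, the critical bound in Theorem 1 for $d=1$ and the hardness statement of Theorem 3 also hold for $K$-loss diagnosability.*

*Proof.* Give $T$ two counters per channel, one for each component. Define cores with respect to these counters. The polynomial-time test of Lemma 2 is unchanged.

Repeat the proof of Lemma 1, adding the values of the right counters to the elements of $Y_i$. It shows that $G$ is not $K'$-loss diagnosable exactly when $T$ has an infinite walk from its initial vertex whose left label is infinite and faulty and whose counters never exceed $K'$. The edges used infinitely often by such a walk form a core. It remains to show that any core yields such a walk with bound $K$.

Only an edge on which a single component moves can increment a counter, and it increments at most one. Only an edge on which both components move can reset a counter. In a core with $N$ vertices, keep the at most $2N-1$ edges chosen in the proof of Theorem 2. For each counter they increment, add one edge of the core that resets it. The added edges increment nothing. Retaining just these counters and the auxiliary counter leaves at most $2N\le n^2$ counters.

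Lemma 3 with $d=1$ gives a $6n^2$-tour. A path to it has fewer than $n^2$ edges, so the bound $7n^2$ suffices.

Now suppose that every channel is a single transition. Within the core, each counter is then incremented only at vertices with one fixed left component or one fixed right component. There are at most $n$ such vertices, so Lemma 4 applies. The initial path adds at most $2n$ to each counter, and the bound $\theta(n)$ suffices.

For the lower bounds, note that $K$-bounded and $K$-fair mean the same thing for single-transition channels with $\Delta'=\Delta$. Hence $K$-OF-diagnosability implies $K$-loss diagnosability. The hidden string constructed in Theorem 1 is explained by normal strings without any loss, so the critical bound there is unchanged. In Theorem 3, all normal transitions are reliable, so the two notions coincide. ∎

## VI. Conclusion

We compared output fairness with a bound $K$ on consecutive misses of each fair output of each transition. For $n$ augmented states and at most $d$ fair outputs per transition, the worst-case value of $K$ from which the two assumptions give the same verdict is $(1/4+o(1))dn^2$. For $d=1$, verification is polynomial above this threshold and PSPACE-complete just below it.

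Two quantities remain undetermined. The second-order term of the threshold lies between $-O(dn)$ and $O(dn^{5/3})$. For shared channels, we have shown only that the leading constant lies between $1/4$ and $7$.

## References

[1] M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and D. Teneketzis. Diagnosability of discrete-event systems. *IEEE Trans. Automatic Control*, 40(9), 1995.

[2] S. Jiang, Z. Huang, V. Chandra, and R. Kumar. A polynomial algorithm for testing diagnosability of discrete-event systems. *IEEE Trans. Automatic Control*, 46(8), 2001.

[3] T.-S. Yoo and S. Lafortune. Polynomial-time verification of diagnosability of partially observed discrete-event systems. *IEEE Trans. Automatic Control*, 47(9), 2002.

[4] L. Carvalho, J. Basilio, and M. Moreira. Robust diagnosis of discrete event systems against intermittent loss of observations. *Automatica*, 48(9), 2012.

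[5] S. Takai and T. Ushio. Verification of codiagnosability for discrete event systems modeled by Mealy automata with nondeterministic output functions. *IEEE Trans. Automatic Control*, 57(3), 2012.

[6] V. Oliveira, F. Cabral, and M. Moreira. K-loss robust diagnosability of discrete-event systems. *IFAC-PapersOnLine*, 53(4), 2020.

[7] V. Oliveira, F. Cabral, and M. Moreira. K-loss robust codiagnosability of discrete-event systems. *Automatica*, 140, 2022.

[8] W. Dong, S. Gao, X. Yin, and S. Li. Fault diagnosis of discrete-event systems under non-deterministic observations with output fairness. arXiv:2204.02617, 2022.

[9] W. Dong, X. Yin, and S. Li. A uniform framework for diagnosis of discrete-event systems with unreliable sensors using linear temporal logic. *IEEE Trans. Automatic Control*, 2024. arXiv:2204.13057.

[10] L. Dong and Z. Li. Rate–burst safety languages: the Farey structure of the burst boundary and discrimination under erasures. arXiv:2611.28606, 2026.

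[11] R. Alur and T. Henzinger. Finitary fairness. *ACM Trans. Programming Languages and Systems*, 20(6), 1998.

[12] N. Fijalkow and M. Zimmermann. Parity and Streett games with costs. *Logical Methods in Computer Science*, 10(2), 2014.

[13] A. Weinert and M. Zimmermann. Easy to win, hard to master: optimal strategies in parity games with costs. *Logical Methods in Computer Science*, 13(3), 2017.

[14] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel. The pinwheel: a real-time scheduling problem. In *Proc. 22nd Hawaii International Conference on System Sciences*, 1989.

[15] J. Kuszmaul. Bamboo trimming revisited: simple algorithms can do well too. arXiv:2201.07350, 2022.

[16] E. A. Emerson and C.-L. Lei. Modalities for model checking: branching time logic strikes back. *Science of Computer Programming*, 8(3), 1987.

[17] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1), 1981.

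[18] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
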